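# The Exact Failure Exponent of Federated LQR over Noisy and Lossy Uplinks: A Square-Root Law and an Optimal Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ResiFedLQR algorithm of Rostami, Talebi and Kia protects policy learning by sending redundant packets and averaging those that arrive. This paper determines the exponential rate of the probability that it leaves the stabilizing set (truncated to a ball if unbounded), for a small stepsize $\eta$ and a large number $m$ of packets per round. The rate is exact in every dimension. It is the value of an optimal control problem with a Huber cost, whereas mean-square analysis suggests a quadratic cost. For a fixed channel with dropout probability $p$ and noise level $\sigma$, and $\eta\sqrt m\to0$,

$$-\log p_{\rm fail}\sim \frac{D\sqrt{2m\log(1/p)}}{\eta\sigma}.$$

The stability margin $D$ is measured in the $\ell_1$ norm for coordinates, the $\ell_2$ norm for full gradients, and the $\ell_\infty$ norm for Rademacher projections. This can reverse the mean-square ranking of the encodings. Dividing by the expected number of received packets instead of the actual number makes the exponent linear in $m$. At low signal-to-noise ratio, this decoder attains the best exponent among all servers that follow the reported descent direction.

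## I. Introduction

In federated LQR, agents with similar dynamics learn a common feedback gain through a server. Every iterate is applied to physical systems, so corrupted messages can destabilize an agent during training. Rostami, Talebi and Kia [1] address this risk with redundancy. Each agent sends several packets over a noisy and lossy uplink, and the server averages those it receives. Their analysis bounds the error of each round, derives a sufficient amount of redundancy, and compares encodings by mean-square error.

With a small stepsize, instability results from a rare run of errors, and mean-square error need not identify the likeliest run. Call a round *starved* if only one of its $m$ packets arrives. Such a round has log-probability about $-m\log(1/p)$, and the server gives the lone packet full weight. A noise sample of $w$ standard deviations costs a further $w^2/2$ and moves the gain by $\eta\sigma w$. At the best $w$, the cost per unit distance is $\sqrt{2m\log(1/p)}/(\eta\sigma)$. Biasing the noise in all packets has a cost linear in $m$, so starvation is eventually cheaper.

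This observation raises three questions. *(RQ1) What is the exact exponent of the failure probability? (RQ2) Can another decoder do better, and how much better? (RQ3) Which encoding is safest?*

*Related Work:* Policy gradient for LQR and its federated version are analyzed in [2], [3]. Recent work gives probabilistic guarantees under gradient noise in discrete time [4], [5] and continuous time [6]. Like [1], these papers give sufficient conditions and no matching lower bound on the failure probability.

Exit problems for stochastic recursions belong to Freidlin–Wentzell theory [7], [8], which Azizian et al. [9] have developed for stochastic gradient descent. Their results concern a fixed noise law with a finite cumulant generating function. Here the law varies with the stepsize, and the limiting cumulant generating function has a bounded domain. Such domains are known to produce rate functions with linear pieces [10], [11]. Our task is to identify the domain that each encoding creates and to prove matching bounds.

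We borrow the Huber function [12], atomic norms [13], Horvitz–Thompson weights [14], the relative-entropy approach to lower bounds [15], and Bahadur's change-of-measure argument for consistent procedures [16].

*Contributions:*

- We find the exact failure exponent of ResiFedLQR with its finite-rollout oracle (Theorem 1). The formula also holds for heterogeneous fleets with exact gradients, although the cost is then an infinite barrier.
- We show that a change of normalization raises the exponent from order $\sqrt m$ to order $m$. We prove a converse that covers nonlinear servers with memory and is tight at low signal-to-noise ratio (Theorem 2).
- We rank the encodings by failure exponent. At equal transmit energy, coordinates are never worse than projections and can be better by a factor equal to the policy dimension (Corollary 2 and Section V).

*Outline:* Sections II and III define the problem and the decoders. Section IV states the results, Section V solves an example, and Section VI concludes. Proofs are deferred to the appendix.

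*Notation:* Gains are vectors in $\mathbb R^d$, $d=n_un_x$, with Euclidean norm $\|\cdot\|$. Conditioning on the history before round $t$ is written $\mathbb E_t$, $\mathbb P_t$. The constants $c,C>0$ may change from line to line, and $x\sim y$ means $x/y\to1$.

## II. Problem Formulation and Objective

Agent $n\in\{1,\dots,M\}$ has closed loop $x_{k+1}=(A^{(n)}-B^{(n)}K)x_k$ and cost

$$J^{(n)}(K)=\mathbb E\sum_{k\ge0}x_k^\top(Q+K^\top RK)x_k ,$$

where $Q$, $R$ and $\mathbb E[x_0x_0^\top]$ are positive definite. Let $\mathcal S^{(n)}$ be its set of Schur-stabilizing gains, $\mathcal S=\bigcap_n\mathcal S^{(n)}$, and $J_{\rm avg}=\frac1M\sum_nJ^{(n)}$. Fix a gain bound $\bar R$ and define the safe set

$$\mathcal O:=\{K\in\mathcal S:\|K\|<\bar R\}.$$

If $\mathcal S$ is bounded, as it is when some agent is controllable and single-input, one may take $\mathcal O=\mathcal S$.

Starting from $K_0\in\mathcal O$, the agents form estimates $\tilde g_{t,n}$, the server decodes a direction $\hat g_t$, and $K_{t+1}=K_t-\eta\hat g_t$. The run stops if it leaves $\mathcal O$.

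**Assumption 1** (Fleet and oracle). The models come from a fixed finite list, each used by equally many agents. One of the following holds.

- **(O1)** The estimates are independent one-point or two-point rollout estimates as in [1]. The number and length of the rollouts and the smoothing radius are fixed, and the initial states are bounded.
- **(O2)** $\tilde g_{t,n}=\nabla J^{(n)}(K_t)$, and the semialgebraic set $\bigcap_n\partial\mathcal S^{(n)}$ has dimension at most $d-2$ (it is empty if $d=1$). □

The dimension condition says that no face of the stability boundary is shared by all agents.

Define $G$ by $G(K_t)=\frac1M\sum_n\mathbb E_t\tilde g_{t,n}$. Under (O1), $G$ is a polynomial field. Under (O2), $G=\nabla J_{\rm avg}$. In both cases the estimates are bounded on compact subsets of $\mathcal O$.

**Assumption 2** (Uplink). Packets are lost independently with probability $p\in(0,1)$, and $q:=1-p$. Each received number carries independent $\mathcal N(0,\sigma^2)$ noise. The losses, noise and encoding directions of a round are independent of one another, of the estimates, and of the past. □

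**Assumption 3** (Nominal learning). For a fixed $\bar t>0$, the solution of $\dot\phi_0=-G(\phi_0)$, $\phi_0(0)=K_0$, stays in $\mathcal O$ on $[0,\bar t]$. □

Our objective is the logarithmic asymptotics of

$$p_{\rm fail}:=\mathbb P(K_t\notin\mathcal O\text{ for some }t\le T),\qquad T:=\lfloor\bar t/\eta\rfloor .$$

## III. Encodings, Decoders, and Their Norms

### A. Encodings and Decoders

We use the following three encodings of [1].

- *Full-gradient (FG):* each agent sends its whole estimate in each of $N$ packets.
- *Gradient-level (GL):* each agent sends $N$ projections onto independent directions $v\sim\mathcal D$, where $\mathbb E[vv^\top]=I$ and $\|v\|^2=d$.
- *Coordinate-level (CL):* the scalar FG scheme is run separately for each coordinate, with its own packets and decoder.

Put $m:=MN$. For CL, this counts packets per coordinate.

For FG and GL, packet $i$ of agent $n$ arrives as $y_{n,i}=V_{n,i}^\top\tilde g_{t,n}+\sigma w_{n,i}$. Here $w_{n,i}$ is standard Gaussian, and $V=I$ for FG and $V=v$ for GL. Let $k_n$ be the number of packets received from agent $n$, and let $a$ be the number of agents with $k_n\ge1$. The server forms

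$$\hat g_t=\sum_{(n,i)\ \rm received}\alpha_nV_{n,i}\,y_{n,i}.\tag{1}$$

The *averaging decoder* of [1] uses $\alpha_n=1/(ak_n)$. The *fixed-weight decoder* uses $\alpha_n=1/(qm)$.

### B. The Norm of an Encoding

The *atoms* of an encoding are the displacements that unit noise in a lone packet can produce. Let $\|\cdot\|_{\rm e}$ be the norm whose unit ball is their convex hull, and let $\|\cdot\|_*$ be its dual. For GL the atoms are $\pm\operatorname{supp}\mathcal D$.

| Encoding | Atoms | $\Vert u\Vert_{\rm e}$ | $\Vert\xi\Vert_*$ |
|---|---|---|---|
| CL | signed basis vectors | $\Vert u\Vert_1$ | $\Vert\xi\Vert_\infty$ |
| FG | unit sphere | $\Vert u\Vert$ | $\Vert\xi\Vert$ |
| GL, Rademacher | $\{\pm1\}^d$ | $\Vert u\Vert_\infty$ | $\Vert\xi\Vert_1$ |
| GL, spherical | sphere of radius $\sqrt d$ | $\Vert u\Vert/\sqrt d$ | $\sqrt d\,\Vert\xi\Vert$ |

**Assumption 4** (Asymptotic regime). Limits are taken along a sequence with $\eta\to0$, $m\to\infty$, $\inf\sigma>0$, and $\sigma/\sqrt m\to\rho\in[0,\infty)$. Either

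- **(R1)** $M\to\infty$ and $N$ is fixed, or
- **(R2)** $N\to\infty$, $M$ is fixed, and (O2) holds. □

A fixed channel has $\rho=0$. The case $\rho>0$ corresponds to the design rule of [1], in which the packet count is proportional to $\sigma^2$.

Under the averaging decoder, the channel noise in each entry of $\hat g_t$ has variance $\sim\omega\sigma^2/m$ (Appendix B). Here

$$\omega:=\frac{N\,\mathbb E[\mathbf 1\{k_1\ge1\}/k_1]}{(1-p^N)^2}\ \text{ in (R1)},\qquad \omega:=\frac1q\ \text{ in (R2)}.$$

## IV. Failure Analysis

Assumptions 1–4 are in force throughout. Put

$$\zeta_t:=G(K_t)-\hat g_t,\qquad \kappa:=\sqrt{2\log(1/p)} .$$

### A. The Error of One Round

The error has Gaussian exponential moments inside a ball determined by the encoding.

**Lemma 1** (Exponential moments). Use the averaging decoder, and let $\lambda=\sqrt m/\sigma$ and $\nu=\omega\rho$. For every $\xi$ with $\|\xi\|_*<\kappa$,

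$$\lambda^{-1}\log\mathbb E_te^{\lambda\langle\xi,\zeta_t\rangle}\le\tfrac\nu2\|\xi\|^2+o(1),\tag{2}$$

uniformly for $K_t$ in compact subsets of $\mathcal O$.

### B. Paths to Instability

Consider the perturbed learning flow

$$\dot\phi=-G(\phi)+u,\qquad\phi(0)=K_0.\tag{3}$$

Let $L\ge0$ be continuous. Define $\mathcal E_\delta(L)$ as the infimum of $\int_0^{t'}L(u(s))\,ds$ over $t'\le\bar t$ and piecewise constant controls whose path stays in $\mathcal O$ and ends within distance $\delta$ of $\partial\mathcal O$. Set

$$\mathcal E(L):=\sup_{\delta>0}\mathcal E_\delta(L),\qquad D:=\mathcal E(\|\cdot\|_{\rm e}),\qquad E:=\mathcal E(\|\cdot\|^2).$$

By approximation, piecewise continuous controls give the same values. Thus $D$ is the least total impulse that drives learning to the boundary, and $E$ is the least energy.

Gronwall's inequality gives $D,E>0$. Following $\phi_0$ and then moving very fast along a segment gives

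$$D\le\min_{s\le\bar t}\ \min_{K\in\partial\mathcal O}\|K-\phi_0(s)\|_{\rm e}<\infty.\tag{4}$$

Under (O1), $E$ is finite as well. Under (O2) with $\mathcal O=\mathcal S$, we have $E=\infty$, because $\frac{d}{ds}J_{\rm avg}(\phi)\le\|u\|^2/4$ and $J_{\rm avg}$ diverges at $\partial\mathcal S$.

**Lemma 2** (From rounds to paths). Let $\mathcal B$ be a closed norm ball centered at zero and $\nu\ge0$, or let $\mathcal B=\mathbb R^d$ and $\nu>0$. Suppose $\lambda/\eta\to\infty$ and (2) holds, uniformly on compact subsets of $\mathcal O$, for each $\xi\in\operatorname{int}\mathcal B$. Then

$$\liminf-\frac\eta\lambda\log p_{\rm fail}\ge\mathcal E(L),\qquad L(u):=\sup_{\xi\in\mathcal B}\Big\{\langle\xi,u\rangle-\frac\nu2\|\xi\|^2\Big\}.$$

Lower bounds on $p_{\rm fail}$ require paths that cross the boundary.

**Lemma 3** (Crossing the boundary).

(a) Let $K\in\mathcal O$ be within $\delta$ of $\partial\mathcal O$. Some segment of length at most $2\delta$ joins $K$ to a point outside $\overline{\mathcal O}$. Under (O2), it can be chosen inside $\bigcup_n\mathcal S^{(n)}$.

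(b) Under (O1), for every $\gamma>0$, some piecewise constant control with $\int\|u\|^2\le E+\gamma$ drives (3) out of $\overline{\mathcal O}$ before time $\bar t$.

### C. The Exact Exponent

Define the Huber function of the encoding by

$$H(u):=\max_{\|\xi\|_*\le\kappa}\Big\{\langle\xi,u\rangle-\frac{\omega\rho}2\|\xi\|^2\Big\}
=\min_{u'}\Big\{\frac{\|u'\|^2}{2\omega\rho}+\kappa\|u-u'\|_{\rm e}\Big\}.\tag{5}$$

The two forms agree by convex duality. When $\rho=0$, take $u'=0$, so that $H=\kappa\|\cdot\|_{\rm e}$.

**Theorem 1** (Failure exponent of ResiFedLQR). Use the averaging decoder with FG, GL or CL encoding. If $\eta\sigma\sqrt m\to0$, then

$$-\frac{\eta\sigma}{\sqrt m}\log p_{\rm fail}\longrightarrow\mathcal E(H).$$

The term $u'$ in (5) is supplied by biased noise in ordinary rounds, and the remainder by starved rounds. The quantity $\eta\sigma\sqrt m$ is the order of the displacement in one starved round.

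**Corollary 1** (Square-root law). For a fixed channel and $\eta\sqrt m\to0$, the averaging decoder has

$$-\log p_{\rm fail}\sim\frac{D\sqrt{2MN\log(1/p)}}{\eta\sigma}.\tag{6}$$

This is the case $\rho=0$ of Theorem 1. For $\rho>0$, the hypothesis of the theorem reads $\eta m\to0$. In the opposite regime the Gaussian prediction holds.

**Proposition 1** (Gaussian regime). Under (O1), with $\rho>0$ and $\eta m\to\infty$, the averaging decoder satisfies $-\frac{\eta\sigma}{\sqrt m}\log p_{\rm fail}\to E/(2\omega\rho)$.

### D. An Optimal Decoder

A *server* is any rule that computes $K_{t+1}$ from the packets and directions seen so far. It may be nonlinear, randomized, and have memory.

Call a server *consistent* if the following holds for every piecewise constant $u$. When all estimates in round $t$ are shifted by $-u(\eta t)$, the iterates converge uniformly in probability to the solution of (3), up to and including the failure time, on any compact subinterval of $[0,\bar t]$ where that solution exists. In words, the server follows the descent field that the agents report, at the prescribed speed. This excludes obtaining safety by learning more slowly.

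**Theorem 2** (Linear law and converse). Fix any of the three encodings.

(a) The fixed-weight decoder satisfies

$$\liminf-\frac{\eta\sigma^2}{m}\log p_{\rm fail}>0.$$

If $\sigma\to\infty$, this lower limit is at least $qE/2$.

(b) Under (O1), the fixed-weight decoder is consistent, and every consistent server satisfies

$$\limsup-\frac{\eta\sigma^2}{m}\log p_{\rm fail}\le\frac{qE}2 .$$

Hence, under (O1) and $\sigma\to\infty$, the fixed-weight decoder attains the optimal rate

$$-\log p_{\rm fail}\sim\frac{(1-p)MN\,E}{2\eta\sigma^2}.\tag{7}$$

### E. Discussion of the Exponents

*The Gaussian approximation.* By (5), $\mathcal E(H)\le\min\{E/(2\omega\rho),\kappa D\}$. A Gaussian approximation therefore overstates the exponent for all sufficiently small $\rho$. Under (O2) with $\mathcal O=\mathcal S$, it predicts an infinite exponent, whereas the true one is at most $\kappa D$. The cost barrier cannot protect an agent whose packets are lost.

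*Required redundancy.* Within their regimes, (6) and (7) give the packet counts needed for failure probability $\delta$:

$$m_{\rm averaging}\sim\frac{\eta^2\sigma^2\log^2(1/\delta)}{2D^2\log(1/p)},\qquad m_{\rm fixed}\sim\frac{2\eta\sigma^2\log(1/\delta)}{qE}.$$

The channel-noise variance does not reveal the gap between the two decoders. In (R2), it is asymptotically the same for both.

*Scope.* The guarantee of [1] certifies $-\log p_{\rm fail}$ of order at most $m$, whatever the stepsize. The exponent in Theorem 1 is larger by a factor of order $1/(\eta\sigma\sqrt m)$, so the two results are compatible. Our statements concern rare failures. They do not predict the noise level at which half of the runs fail, which is what the encoding comparisons in [1] measure.

### F. Comparison of Encodings

Let $D_1,D_2,D_\infty$ be the values of $D$ for the $\ell_1,\ell_2,\ell_\infty$ norms. As in [1], equal uplink budgets mean $N=N_{\rm F}$ for FG and CL, and $N=dN_{\rm F}$ for GL. To equalize transmit energy as well, FG and CL are amplified by $\sqrt d$, which replaces $\sigma$ by $\sigma/\sqrt d$. Substitution in (6) gives the following.

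**Corollary 2** (Ranking). In the setting of Corollary 1, $-\log p_{\rm fail}$ is asymptotic to $\kappa\sqrt{MN_{\rm F}}/(\eta\sigma)$ times the factor below.

| | CL | FG | GL, Rademacher | GL, spherical |
|---|---|---|---|---|
| Equal budget | $D_1$ | $D_2$ | $\sqrt d\,D_\infty$ | $D_2$ |
| Equal budget and energy | $\sqrt d\,D_1$ | $\sqrt d\,D_2$ | $\sqrt d\,D_\infty$ | $D_2$ |

Since $D_1\ge D_2\ge D_\infty\ge D_2/\sqrt d$, the second row is nonincreasing. The first row shows that spherical projections gain nothing over full gradients, despite spending $d$ times the energy.

*Answers to the research questions.* *RQ1.* The exponent is the least Huber action $\mathcal E(H)$. Over a fixed channel it grows as the square root of the packet count. *RQ2.* Fixed weights give linear growth and are optimal among consistent servers at low signal-to-noise ratio. *RQ3.* With the averaging decoder, a fixed channel and equal energy, coordinates are safest.

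## V. An Exactly Solvable Fleet

Take $n_x=1$, $n_u=d$, unit weights and unit initial second moment. Use the two models $(A,B)=(\pm\epsilon,b^\top)$, with $0<\epsilon<1$ and $b\ne0$. Their stability boundaries are disjoint, so exact gradients satisfy (O2). We have $\mathcal S=\{|b^\top K|<1-\epsilon\}$ and

$$J_{\rm avg}(K)=(1+\|K\|^2)\,\psi(b^\top K),\qquad\psi(x)=\frac12\sum_\pm\frac1{1-(x\pm\epsilon)^2}.$$

Start at the minimizer $K_0=0$. Since $\psi$ is even and convex, the drift $-G$ increases neither $|b^\top K|$ nor $\|K\|$. Combining $|b^\top u|\le\|b\|_*\|u\|_{\rm e}$ with (4) gives, for large $\bar R$,

$$D=(1-\epsilon)/\|b\|_* .$$

Let $b=(1,\dots,1)$. At equal budget, the exponent of coordinates is $\sqrt d$ times that of Rademacher projections. In (R2), the projections nevertheless have $d$ times less channel-noise variance. At equal energy, the ratio of exponents is $d$.

If $b$ is a basis vector, Rademacher projections instead win by $\sqrt d$ at equal budget. That comparison thus depends on the orientation of the stability boundary.

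For $d=b=1$ and $\rho>0$, the Huber action is also explicit:

$$\lim_{\bar t\to\infty}\mathcal E(H)=\int_0^{1-\epsilon}\min\Big\{\frac{2G(K)}{\omega\rho},\,\kappa\Big\}\,dK .$$

To see this, let $\xi(K)$ be the odd extension of the integrand. By (5), $H(u)\ge\xi u-\frac{\omega\rho}2\xi^2\ge\xi(\phi)\dot\phi$, which gives the lower bound. It is approached by leaving the origin slightly, using $u=2G$ until $G=\omega\rho\kappa/2$, and then moving very fast. The optimal path first climbs against the gradient and then crosses the rest of the barrier in a burst of starved rounds.

## VI. Conclusion

Averaging over received packets gives nearly empty rounds enough weight to determine the failure exponent. The result is a Huber law whose linear part records the geometry of the encoding. Fixed weights remove this effect and are asymptotically optimal at low signal-to-noise ratio. The intermediate regime in which $\eta\sigma\sqrt m$ has a positive finite limit remains open, as do non-Gaussian channels and the optimal constant at fixed $\sigma$.

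## Appendix

### A. Two Standard Tools

*Change of measure.* For any law $\mathbb Q$ of the run, the data-processing inequality gives

$$-\log p_{\rm fail}\le\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2}{\mathbb Q(\text{failure})}.\tag{8}$$

Relative entropy is convex and adds over rounds by the chain rule. Conditioning on an event of probability $\pi$ costs $\log(1/\pi)$. Shifting a standard Gaussian vector by $\mu$ costs $\|\mu\|^2/2$.

*Tracking.* Let $\phi$ solve (3). Suppose that, uniformly while $K_t$ is in a neighborhood of $\phi$,

$$\mathbb E_t\hat g_t=G(K_t)-u(\eta t)+o(1),\qquad\eta\,\mathbb E_t\|\hat g_t\|^2=o(1).\tag{9}$$

The stopped martingale $\eta\sum_t(\hat g_t-\mathbb E_t\hat g_t)$ then has variance $o(1)$ over $T$ rounds. By Doob's and Gronwall's inequalities, the iterates converge to $\phi$ uniformly in probability, up to and including the failure time.

### B. Proof of Lemma 1

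We treat FG and GL first. Write $\zeta_t=S-Z$, where

$$S=G(K_t)-\sum\alpha_nV_{n,i}V_{n,i}^\top\tilde g_{t,n},\qquad Z=\sigma\sum\alpha_nV_{n,i}w_{n,i},$$

and the sums run over received packets.

*Step 1 (weights).* Put $\Upsilon=a^{-2}\sum_{n:k_n\ge1}1/k_n$, with $\Upsilon=0$ if $a=0$. Then $\Upsilon\le1/a$ for $a\ge1$, and $Z$ has covariance $\sigma^2\mathbb E[\Upsilon]I$.

Call a round *typical* if $a\ge(1-p^N)M/2$ in (R1), or if every $k_n\ge qN/2$ in (R2). Typical rounds have $m\Upsilon\le C$. By Chernoff's bound, atypical rounds have probability at most $Ce^{-cm}$. The law of large numbers gives $m\Upsilon\to\omega$ in probability, and the preceding bounds upgrade this to $L^2$.

We claim that

$$\mathbb E[e^{\theta m\Upsilon};\ \text{atypical}]\to0\qquad\text{for }0\le\theta<\log(1/p).\tag{10}$$

Fix a large integer $j_0$. The part with $\Upsilon\le1/j_0$ is at most $Ce^{(\theta/j_0-c)m}$, which tends to zero. Now suppose $\Upsilon>1/j_0$.

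In (R1), this forces $a<j_0$. That event has probability at most $M^{j_0}p^{N(M-j_0)}=p^me^{o(m)}$. Since $\Upsilon\le1$, its contribution tends to zero.

In (R2), the number $j$ of agents with $1\le k_n\le j_0$ must be positive. Each of the finitely many pairs $(a,j)$ has probability at most $N^{O(1)}p^{N(M-a+j)}$. Since $Mj/a^2\le Mj/a\le M-a+j$,

$$m\Upsilon\le N(M-a+j)+m/j_0 .$$

The contribution of the pair is therefore at most

$$N^{O(1)}\exp\big(-(\log(1/p)-\theta)N+\theta MN/j_0\big).$$

This tends to zero for large $j_0$, proving (10).

*Step 2 (channel noise).* Given the losses and directions, $\lambda\langle\xi,Z\rangle$ is centered Gaussian with variance

$$\Theta=m\sum\alpha_n^2\|V_{n,i}^\top\xi\|^2\le m\Upsilon\|\xi\|_*^2 .$$

The law of large numbers gives $\Theta\to\omega\|\xi\|^2$ in probability. Use bounded convergence on typical rounds, and (10) with $\theta=\|\xi\|_*^2/2$ on the others. This yields

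$$\mathbb Ee^{-\lambda\langle\xi,Z\rangle}=\mathbb Ee^{\Theta/2}\to e^{\omega\|\xi\|^2/2}\qquad\text{for }\|\xi\|_*<\kappa.\tag{11}$$

*Step 3 (signal error).* For $K_t$ in a compact set, $\|S\|\le C$. Moreover,

$$\mathbb P_t(\|S\|>\gamma)\le Ce^{-c_\gamma m}\qquad\text{for each }\gamma>0.\tag{12}$$

In (R1), $G-S$ is a ratio of two averages of $M$ independent bounded terms, with means $(1-p^N)G$ and $1-p^N$. Hoeffding's inequality gives (12). In (R2), apply the same inequality to each agent's packets on a typical round.

Since $c\le\lambda\le C\sqrt m$, (12) implies $\lambda^{-1}\log\mathbb E_te^{C'\lambda\|S\|}\to0$ for every fixed $C'>0$.

*Step 4 (combination).* Apply Hölder's inequality with an exponent $r>1$ on the noise factor, chosen so that $r\|\xi\|_*<\kappa$. Since $\lambda^{-1}\to\rho$, the left side of (2) is at most $r\omega\rho\|\xi\|^2/2+o(1)$. Let $r\downarrow1$.

For CL, apply Steps 1–3 to each coordinate. The coordinates of $Z$ are independent, so (11) holds when $\|\xi\|_\infty<\kappa$. Step 4 is unchanged. ∎

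### C. Proof of Lemma 2

Write $\Lambda=\lambda/\eta$. Fix a small $\delta>0$ and a number $A<\mathcal E_\delta(L)$. Let

$$\mathcal C=\{K:\operatorname{dist}(K,\mathcal O^c)\ge\delta/2\},$$

and let $t_*$ be the first exit time from $\mathcal C$. Failure implies $t_*\le T$.

Extend $G|_{\mathcal C}$ to a bounded Lipschitz field. From time $t_*$ on, continue the recursion with this field and $\zeta_t=0$. Then (2) holds in every round.

Split the rounds into $b$ consecutive blocks of nearly equal length. For block $j$, let $h_j\sim\bar t/b$ be its duration and $\Delta_j$ the sum of $\eta\zeta_t$ over it. Let $X_j$ be the largest norm of a partial sum from the start of the block.

*Step 1 (oscillations).* Apply the maximal inequality to the exponential supermartingales given by (2), with $\xi$ a small multiple of each signed basis vector. Conditionally on earlier blocks,

$$\mathbb P(X_j>x)\le2d\,e^{\Lambda(Ch_j-2cx)},\qquad\text{hence}\qquad\mathbb Ee^{c\Lambda X_j}\le(1+2d)e^{C\Lambda h_j}.$$

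The constants do not depend on $b$. We can thus choose $B$, independently of $b$, so that

$$\mathbb P\Big(\sum_jX_j>B\Big)\le(1+2d)^be^{-\Lambda A}.\tag{13}$$

*Step 2 (a comparison path).* Suppose $t_*\le T$ and $\sum_jX_j\le B$. Let $u=\Delta_j/h_j$ on block $j$, and let $\phi$ solve (3) with the extended field.

The functions $W(s)=\eta\sum_{t<\lfloor s/\eta\rfloor}\zeta_t$ and $\bar W(s)=\int_0^su$ agree at block endpoints. They also satisfy

$$\int\|W-\bar W\|\,ds\le2\sum_jh_jX_j\le CB/b .$$

Apply Gronwall's inequality to $(K_{\lfloor s/\eta\rfloor}-W)-(\phi-\bar W)$. At block endpoints, the iterate and $\phi$ then differ by at most $C(B/b+\eta)$.

At the end of the block containing round $t_*-1$, the iterate is within $C/b$ of $K_{t_*}$. For large fixed $b$ and small $\eta$, the path $\phi$ therefore comes within $\delta$ of $\mathcal O^c$. Until the first such time it lies in $\mathcal C$, where the extended field equals $G$. Hence

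$$\sum_jh_jL(\Delta_j/h_j)\ge\mathcal E_\delta(L).$$

*Step 3 (union bound).* On the event of Step 2, the vectors $\Delta_j/h_j$ lie in a fixed compact set. There, the supremum defining $L$ is uniformly approximated by a maximum over a finite set $\Xi\subset\operatorname{int}\mathcal B$. For a sufficiently fine $\Xi$, some $(\xi_j)\in\Xi^b$ satisfies

$$\sum_j\Big(\langle\xi_j,\Delta_j\rangle-\frac\nu2h_j\|\xi_j\|^2\Big)\ge A.$$

By (2) and Markov's inequality, each such event has probability at most $e^{-\Lambda(A-o(1))}$. Add these $|\Xi|^b$ bounds to (13). Finally let $A\uparrow\mathcal E_\delta(L)$ and $\delta\downarrow0$. ∎

### D. Proof of Lemma 3

(a) We first show that every $K'\in\partial\mathcal O$ is a limit of points outside $\overline{\mathcal O}$. This is clear if $\|K'\|=\bar R$. Otherwise, $F=A-BK'$ has an eigenvalue $\mu$ with $|\mu|=1$ for some agent $(A,B)$.

That agent is stabilizable. By the Hautus test, a left eigenvector $y$ for $\mu$ satisfies $y^*Bf\ne0$ for some real vector $f$. Thus $(zI-F)^{-1}Bf$ has a pole at $\mu$, of some order $k\ge1$. Its leading Laurent coefficient $x$ is an eigenvector of $F$.

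If $\mu$ is real, then $x$ is real. Otherwise, the real and imaginary parts of $x$ are independent. In both cases some real $v$ satisfies $v^\top x=-\mu^k$. Now use

$$\det(zI-F+sBfv^\top)=\det(zI-F)\big(1+s\,v^\top(zI-F)^{-1}Bf\big).$$

The last factor vanishes when $(z-\mu)^k=s\mu^k(1+O(z-\mu))$. By the implicit function theorem, it has a root $z=\mu(1+s^{1/k}+O(s^{2/k}))$ for small $s>0$. Hence $K'+sfv^\top$ gives spectral radius greater than one and lies outside $\overline{\mathcal O}$.

The exterior points within $2\delta$ of $K$ therefore form a nonempty open set. This proves the first claim.

Under (O2), the rays from $K$ through $\bigcap_n\partial\mathcal S^{(n)}$ cover a set of dimension at most $d-1$. Choose the endpoint off this set. Every point of the segment that lies in $\overline{\mathcal O}$ then belongs to the open set $\bigcup_n\mathcal S^{(n)}$. Cut the segment at an exterior point just beyond its first departure from $\overline{\mathcal O}$.

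(b) Take a nearly optimal path $\phi$ for $\mathcal E_\delta(\|\cdot\|^2)$. Its duration $t'$ is bounded below uniformly for small $\delta$, because its energy is bounded and $G$ is bounded on $\mathcal O$.

By (a), some $z$ with $\|z\|\le2\delta$ makes the path $\phi(s)+sz/t'$ end outside $\overline{\mathcal O}$. Since $G$ is polynomial, the control changes by $O(\delta)$ uniformly. Take $\delta$ small and approximate the new control by a piecewise constant one. ∎

### E. Proof of Theorem 1

Let $\lambda=\sqrt m/\sigma$. Lemmas 1 and 2 give $\liminf-(\eta/\lambda)\log p_{\rm fail}\ge\mathcal E(H)$. For the reverse bound we construct a law $\mathbb Q$ and apply (8).

Fix $\delta>0$. Choose a piecewise constant control with action at most $\mathcal E(H)+\delta$, whose path stays in $\mathcal O$ and ends within $2\delta$ of $\partial\mathcal O$ at a time $t'<\bar t$. By (5) and Carathéodory's theorem, each of its finitely many values can be written as

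$$u=u'+\sum_j\theta_jz_j,\qquad H(u)=\frac{\|u'\|^2}{2\omega\rho}+\kappa\sum_j\theta_j,$$

with finitely many atoms $z_j$ and $\theta_j\ge0$. If $\rho=0$, the terms in $u'$ are absent.

*Step 1 (shifted rounds).* Keep the laws of the losses and directions. Shift the noise $\sigma w_{n,i}$ of each received packet by $-m\alpha_nV_{n,i}^\top u'/\omega$, coordinatewise for CL.

By isotropy, the mean of $\hat g_t$ changes by $-\mathbb E[m\Upsilon]u'/\omega$. By (12) and the $L^2$ convergence of $m\Upsilon$, the direction $\hat g_t$ has mean $G(K_t)-u'+o(1)$ and bounded second moment. The entropy cost is

$$\frac{m^2\,\mathbb E[\Upsilon]\,\|u'\|^2}{2\omega^2\sigma^2}=\lambda\Big(\frac{\|u'\|^2}{2\omega\rho}+o(1)\Big).$$

*Step 2 (starved rounds).* Fix an atom $z$. Deliver exactly one of the $m$ packets, from the agent whose estimate has the smallest norm.

- For FG, shift its standard noise by $-\kappa\sqrt m\,z$.
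- For GL, condition its direction to approach whichever of $\pm z$ lies in $\operatorname{supp}\mathcal D$, slowly enough that this costs $o(m)$. Shift its standard noise by $\mp\kappa\sqrt m$.
- For CL, apply the FG construction to the coordinate of $z$ and leave the other coordinates untouched.

In each case, $-\hat g_t/(\kappa\sigma\sqrt m)\to z$ in $L^2$. The entropy cost is

$$\log\frac1{qp^{m-1}}+\frac{\kappa^2m}2+o(m)=\kappa^2m+o(m).$$

*Step 3 (following the path).* In each round before time $t'$, use a starved round with atom $z_j$ with probability $\theta_j/(\kappa\sigma\sqrt m)$. Otherwise use a shifted round. Near the path,

$$\mathbb E_t\hat g_t=G(K_t)-u(\eta t)+o(1),\qquad\mathbb E_t\|\hat g_t\|^2=O(\sigma\sqrt m).$$

Since $\eta\sigma\sqrt m\to0$, condition (9) holds and the iterates track the path. By convexity, each round costs at most $\lambda(H(u)+o(1))$. The total cost is at most $(\lambda/\eta)(\mathcal E(H)+\delta+o(1))$.

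*Step 4 (crossing).* Lemma 3(a) gives a segment of length at most $4\delta$ from the end of the path to the exterior. Express its direction, normalized in $\|\cdot\|_{\rm e}$, as a convex combination of atoms. Starve every round, drawing the atom from this combination. For CL, also drop all packets of the other coordinates.

Only one agent's estimate now enters the update. The smallest estimate is bounded near the segment. Under (O1) this is immediate. Under (O2) it holds because the segment is a compact subset of $\bigcup_n\mathcal S^{(n)}$.

The $L^2$ convergence in Step 2 therefore still holds. The steps have size of order $\eta\sigma\sqrt m\to0$. By Doob's inequality, with probability tending to one, the iterates follow the segment until they fail.

This takes $O(\delta/(\eta\sigma\sqrt m))=o(1/\eta)$ rounds, so it fits within the horizon. Each round costs $O(m)$, for a total of $O(\delta\lambda/\eta)$.

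Thus $\mathbb Q(\text{failure})\to1$, and (8) gives

$$\limsup-(\eta/\lambda)\log p_{\rm fail}\le\mathcal E(H)+C\delta,$$

with $C$ independent of $\delta$. Let $\delta\downarrow0$. ∎

### F. Proof of Proposition 1

Set $Z=0$ in atypical rounds, coordinatewise for CL. This changes $p_{\rm fail}$ by at most $CTe^{-cm}$, which is negligible at exponential scale $1/\eta$ because $\eta m\to\infty$.

For the modified process, (11) and hence (2) hold for every $\xi$. Lemma 2 with $\mathcal B=\mathbb R^d$ bounds the exponent below by $E/(2\omega\rho)$. For the reverse bound, follow the control of Lemma 3(b) using only shifted rounds, and apply (8). ∎

### G. Proof of Theorem 2

(a) Take $\lambda=m/\sigma^2$ and $\bar g=\frac1M\sum_n\tilde g_{t,n}$. Let $\chi_{n,i}$ indicate delivery. For the fixed-weight decoder, $\lambda\langle\xi,\bar g-\hat g_t\rangle=\sigma^{-1}\sum_{n,i}Y_{n,i}$, where

$$Y_{n,i}=\frac1\sigma\,\xi^\top\Big(I-\frac{\chi_{n,i}}qV_{n,i}V_{n,i}^\top\Big)\tilde g_{t,n}-\frac{\chi_{n,i}}q\,\xi^\top V_{n,i}w_{n,i}.$$

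For CL, sum the corresponding scalar expression over coordinates.

Let $K_t$ range over a compact set, and condition on the estimates. The $m$ variables $Y_{n,i}$ are independent and centered. They are sub-Gaussian with variance proxy $C\|\xi\|^2$, and their variances are $\|\xi\|^2/q+O(\sigma^{-2})$.

It follows that $\lambda^{-1}\log\mathbb Ee^{\lambda\langle\xi,\bar g-\hat g_t\rangle}\le C\|\xi\|^2$. If $\sigma\to\infty$, Taylor expansion shows that this quantity equals $\|\xi\|^2/(2q)+O(1/\sigma)$.

The remaining error $G-\bar g$ vanishes under (O2). Under (O1), $N$ is fixed, and Hoeffding's lemma bounds its contribution to the left side of (2) by

$$C\lambda\|\xi\|^2/M=CN\|\xi\|^2/\sigma^2 .$$

If $\sigma\to\infty$, Lemma 2 therefore applies with $\mathcal B=\mathbb R^d$ and $\nu=1/q$, and gives $qE/2$.

In general, apply Lemma 2 with $\mathcal O$ replaced by a neighborhood of $\phi_0$ with compact closure in $\mathcal O$. Its proof is unchanged. On that set, (2) holds for all $\xi$ with one finite $\nu$. The energy needed to leave the set is positive, so the lower limit is positive.

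(b) When the estimates are shifted by $-u$, the fixed-weight decoder has mean $G-u$ and bounded second moment. It is consistent by (9).

Now take any consistent server and the control $u$ of Lemma 3(b). Shifting all estimates by $-u(\eta t)$ has the same effect on the received packets as shifting each noise term $\sigma w_{n,i}$ by $-V_{n,i}^\top u(\eta t)$. Let $\mathbb Q$ be the law with this noise shift.

By consistency, $\mathbb Q(\text{failure})\to1$. By isotropy, round $t$ costs $qm\|u(\eta t)\|^2/(2\sigma^2)$. Hence

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{qm}{2\eta\sigma^2}\big(E+\gamma+o(1)\big).$$

Apply (8) and let $\gamma\downarrow0$. ∎
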